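\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,bm,hyperref}
\newtheorem{observation}{Observation}
\title{Prices of Stability and Anarchy for Universal Temporal Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic network creation game, each of $n$ players buys time-labelled edges at price $\alpha$ and also pays the sum of its hop distances to the others along strict temporal paths.
Bui-Xuan et al.\ showed that the price of stability is $1$ for $\alpha\leq4$ and at most $\frac\alpha4+\frac12$ beyond.
We prove that it is less than $\frac98$ for every $\alpha$ and every $n\geq6$.
For $\alpha\leq n-3$ we determine it asymptotically: it equals $1+\frac{\alpha^2}{8n(n+\alpha)}+o(1)$ as $n\to+\infty$.
For $2<\alpha\leq n/5$ and $n$ large enough we determine it exactly: the best Nash equilibrium costs $(\lceil\alpha/2\rceil-1)(\lceil\alpha/2\rceil-2)$ more than the optimum.
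We also give the exact price of anarchy for all $\alpha\geq18$ and $n\geq4$, by proving that the complete graph is then the worst Nash equilibrium.
\end{abstract}

\section{Introduction}
When links are paid for one time slot at a time, a selfish agent chooses both its neighbours and the moments at which it meets them.
Early slots are best for the buyer, since they leave the most time for its messages to travel.
The other agents, however, need late slots in order to reach it.
It is therefore not clear that a network can be cheap, have short routes, and be stable at the same time.

The \emph{network creation game} of Fabrikant et al.~\cite{FLMPS03} asks this question for static graphs.
Agents pay $\alpha$ per edge, plus the sum of their distances.
The \emph{price of anarchy} ($PoA$) compares the worst Nash equilibrium with the social optimum, and the \emph{price of stability} ($PoS$) does so for the best one.
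Bil\`o et al.~\cite{BCFGKLS23,BCFGKLS24} moved the game to temporal graphs, with time labels fixed by a host graph and with reachability in place of distance.
Gawendowicz et al.~\cite{GKMS26} let the agents choose the labels.
For strict paths and positive labels of uniform cost, they obtained $PoS=1$ and $PoA=\Theta(n)$, still for reachability.

Bui-Xuan et al.~\cite{BNSTY26} introduced the \emph{dynamic network creation game}, where agents choose the labels and pay for hop distances.
They determined the social optimum and bounded the price of anarchy by $\frac43$ for $\alpha<2$.
They showed that $PoS=1$ when $\alpha\leq4$ or $n\leq6$, and that $PoS\leq\frac\alpha4+\frac12$ otherwise.
For $\alpha\geq\frac18n^2$ they gave equilibria with communication cost $\Omega(n^3)$, from which they deduced that $PoS\to1$ when $n=o(\sqrt\alpha)$.
These results allow the price of stability to be linear in $n$, for instance at $\alpha=n$.

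In this paper, we show that the price of stability of their game is less than $\frac98$ for all $\alpha$ and all $n\geq6$.
Most of the work goes into lower bounds.
They match our construction up to $o(1)$ for $\alpha\leq n-3$, and exactly for $\alpha\leq n/5$ and large $n$.
In particular, for large $n$, some social optimum is a Nash equilibrium if and only if $\alpha\leq4$.
For $\alpha>n-3$ our bounds on the extra cost of the best equilibrium differ asymptotically by a factor of $2$.

We then turn to the price of anarchy.
The complete graph is known to be an equilibrium~\cite{BNSTY26,GKMS26}, and we prove that it is the worst one for $\alpha\geq18$ and $n\geq4$.
The same proof shows that a communication cost of $\Omega(n^3)$ requires $\alpha=\Omega(n^2)$.

Our equilibria build on earlier ones.
The first extends the labelled biclique of~\cite{BNSTY26}.
The second is a variant of the classical gossip scheme around a $4$-cycle~\cite{BS72}, with edge ownership in the style of~\cite[Theorem~7]{GKMS26}.
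Our analysis of the price of anarchy starts from the edge-buying argument behind the $O(\sqrt\alpha)$ bound of~\cite{FLMPS03}.

\section{Dynamic network creation game}
We study the out-reachability game of~\cite{BNSTY26} with strict temporal shortest distance.
There is a set $V$ of $n$ players and an \emph{atomic cost} $\alpha>0$.
A \emph{strategy} of $v$ is a finite set $\bm s(v)\subseteq V\times\{1,2,\dots\}$.
If $(u,t)\in\bm s(v)$, then $v$ \emph{buys}, or \emph{owns}, the undirected edge $uv$ with \emph{label} $t$.
All purchases together form the \emph{communication temporal graph} $\mathcal G$.
It has \emph{simple labelling} if each edge $uv$ has a single label, which we write $\lambda(uv)$.

A path or walk is \emph{temporal} if its labels strictly increase.
The distance $d(u,v)$ is the least number of edges of a temporal path from $u$ to $v$, and is infinite if there is none.
Allowing temporal walks gives the same value.
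Player $v$ pays $\alpha|\bm s(v)|$ plus its \emph{communication cost} $\sum_wd(v,w)$.
The \emph{social cost} $c(\mathcal G)$ is the total paid by all players.
A profile is a \emph{Nash equilibrium} if no player can pay strictly less by changing its own strategy.
With $c^*$ the least social cost, $PoS(\alpha,n)$ and $PoA(\alpha,n)$ are the minimum and the maximum of $c(\mathcal G)/c^*$ over Nash equilibria.

We use the following known facts, for $n\geq4$.
\begin{itemize}
\item In a Nash equilibrium all distances are finite, the labelling is simple and each edge is bought once. The complete graph $K_n$ with all labels $1$ is the graph of a Nash equilibrium~\cite[Section~2]{BNSTY26}.
\item A graph with simple labelling and finite distances has at least $2n-4$ edges~\cite{BS72,B81}.
\item For $\alpha\leq2$ the graph $K_n$ is optimal, so $PoS(\alpha,n)=1$. For $\alpha\geq2$ we have $c^*=2n(n-1)+(\alpha-2)(2n-4)$~\cite[Theorem~1]{BNSTY26}.
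\end{itemize}

Two remarks will be used throughout.
An edge of label $1$ can only be the first edge of a temporal path.
Also, a player never increases its own distances by lowering one of its labels to $1$.
To verify an equilibrium, it is thus enough to consider deviations that use only label $1$.

Let $\varepsilon(u,v)=\max\{d(u,v)-2,0\}$, $\varepsilon(u)=\sum_v\varepsilon(u,v)$ and $X=\sum_u\varepsilon(u)$.
The \emph{excess} of an unordered pair $\{u,v\}$ is $\varepsilon(u,v)+\varepsilon(v,u)$.

\begin{observation}\label{obs:excess}
Let $\alpha\geq2$ and $n\geq4$.
Consider a profile with finite distances and no loops, which has $2n-4+r$ edges, each bought once.
\begin{enumerate}
\item We have $c(\mathcal G)-c^*=(\alpha-2)r+X$.
\item If $\varepsilon(v)+1\leq\alpha$, then $v$ cannot improve by a larger strategy. If $\varepsilon(v)=0$, it cannot improve by a strategy of the same size either.
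\item If $u$ and $v$ are non-adjacent, and at most one vertex is the middle of a temporal path of length $2$ between them, then $\{u,v\}$ has excess at least $1$.
\end{enumerate}
\end{observation}
\begin{proof}
The communication cost of $v$ is $2(n-1)-\deg(v)+\varepsilon(v)$.
Summing over $v$ gives the first item.
A strategy with $k\geq0$ more edges lowers this cost by at most $k+\varepsilon(v)$, which gives the second.
For the third, a path of length $2$ is temporal in at most one direction.
\qed
\end{proof}

\section{Constant price of stability}
In this section $\alpha>2$, and $p=\lceil\alpha/2\rceil-1$, so that $p\geq1$ and $2p<\alpha\leq2p+2$.
Let $\Delta(\alpha,n)$ be the minimum of $c(\mathcal G)-c^*$ over Nash equilibria.
Then $PoS(\alpha,n)=1+\Delta(\alpha,n)/c^*$.
We prove the following:
\begin{itemize}
\item for $n\geq6$, $\Delta\leq p(p-1)$ if $\alpha\leq n-3$, and $\Delta\leq\binom{n-2}2$ otherwise;
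\item $\Delta\geq\frac14\min\{\alpha,n\}^2-o(n^2)$, uniformly in $\alpha$;
\item $\Delta=p(p-1)$ if $\alpha\leq n/5$ and $n$ is large enough.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $\alpha>2$ and $n\geq6$.
\begin{itemize}
\item If $\alpha\leq n-3$, then $\Delta(\alpha,n)\leq p(p-1)$ and $PoS(\alpha,n)<\frac{17}{16}$.
\item If $\alpha\geq n-3$, then $\Delta(\alpha,n)\leq\binom{n-2}2$ and $PoS(\alpha,n)<\frac98$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Case $\alpha\leq n-3$.}
Let $q=n-3-p$.
Since $2p<n-3$, we have $q>p$.
The players are $a,b,z,x_1,\dots,x_p,e_1,\dots,e_q$, with strategies
\[
\begin{aligned}
\bm s(x_i)&=\{(a,1)\}, &\bm s(b)&=\{(x_i,2q+1+i):1\leq i\leq p\},\\
\bm s(z)&=\{(b,1)\}, &\bm s(a)&=\{(z,q+2)\},\\
\bm s(e_j)&=\{(a,j+1),(b,2q+2-j)\}.
\end{aligned}
\]
The graph is $K_{2,n-2}$, so $r=0$.
At $a$, the edges to the $x_i$ have label $1$ and are followed in time by those to $e_1,\dots,e_q,z$.
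At $b$, the order is $z,e_q,\dots,e_1,x_1,\dots,x_p$.
The paths $(a,x_1,b)$ and $(b,z,a)$ are temporal.
Hence all distances are at most $2$, except that $d(x_i,x_j)=4$ for $j<i$, along $(x_i,a,e_1,b,x_j)$.
Thus $X=p(p-1)$.

Every player has $\varepsilon(v)\leq2p-2$.
By Observation~\ref{obs:excess}, it remains to exclude smaller strategies, and strategies of size $1$ for the $x_i$.
Note that $\lambda(ae_j)<\lambda(e_jb)$ for all $j$.
So a temporal path that has entered $b$ cannot continue to $a$.
\begin{itemize}
\item \textit{Players $a$, $b$ and $z$.}
Each edge owned by $a$ or $b$ leads to a vertex whose other edge has label $1$.
The owner needs a direct edge to each such vertex.
If $z$ buys nothing, it reaches only $a$.

\item \textit{Player $e_j$ with at most one edge.}
With no edge, or an edge to $b$ or to some $x_i$, it cannot reach $a$.
With an edge to $z$ it cannot reach $b$.
With an edge to $a$, its distances to $b$ and to all the $x_i$ grow by at least $2$, a loss of at least $2p+2\geq\alpha$.
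With an edge to another $e_k$, it gains $1$ on $e_k$ and loses at least $1$ on each of the other $n-2$ players, a net loss of at least $n-3\geq\alpha$.

\item \textit{Player $x_i$ with at most one edge.}
With no edge, or an edge to $b$ or to another $x_j$, it cannot reach $a$.
With an edge to $z$ it cannot reach $e_1$.
With an edge to $e_k$, it gains at most $1$ on each of $e_k,x_1,\dots,x_{i-1}$, and nothing elsewhere.
It loses at least $1$ on $a$, on $z$, and on each $e_j$ with $j\neq k$.
The net loss is at least $q+1-p>0$.
\end{itemize}
So the profile is a Nash equilibrium.
Since $\alpha\leq n-3$,
\[
16p(p-1)<4\alpha(\alpha-2)\leq2n(n-1)+(\alpha-2)(2n-4)=c^*.
\]

\noindent\textbf{Case $\alpha\geq n-3$.}
The players are $a,b,y,z,x_1,\dots,x_{n-4}$.
Let $t_1=4$ and $t_i=i+2$ for $i\geq2$, and set
\[
\begin{gathered}
\bm s(a)=\{(z,2)\},\quad \bm s(z)=\{(y,3)\},\quad \bm s(y)=\{(b,1)\},\quad \bm s(x_i)=\{(a,1)\},\\
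\bm s(b)=\{(a,3)\}\cup\{(x_i,t_i):1\leq i\leq n-4\}.
\end{gathered}
\]
Again $r=0$.
The only distances above $2$ are equal to $3$.
They are realized by $(z,a,b,x_i)$, by $(x_i,a,z,y)$, and by $(x_i,a,b,x_j)$ for $j\neq i$ with $t_j\leq t_i$.
Since $t_1=t_2$, every $i$ has at least one such $j$, and
\[
X=2(n-4)+\binom{n-4}2+1=\binom{n-2}2.
\]
We have $\varepsilon(v)\leq n-4$ for all $v$, and $\varepsilon(a)=\varepsilon(b)=\varepsilon(y)=0$.
Observation~\ref{obs:excess} leaves the following deviations.
\begin{itemize}
\item \textit{Players $a$, $b$ and $y$ with fewer edges.}
If $a$ buys nothing it cannot reach $z$, and if $y$ buys nothing it reaches only $z$.
Player $b$ needs a direct edge to every $x_i$, and with these alone it cannot reach $a$.

\item \textit{Player $z$ with at most one edge.}
It needs a direct edge to $y$.
Giving this edge label $1$ changes none of its distances.

\item \textit{Player $x_i$ with at most one edge.}
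With no edge, or an edge to $y$, it cannot reach $a$.
With an edge to $b$ or to another $x_j$, it cannot reach $z$.
With an edge to $z$, it gains $1$ on $z$ and $1$ on $y$, and nothing elsewhere.
It loses $1$ on $a$, and $1$ on every $x_j$ with $j\neq i$ and $t_j\leq t_i$.
This is no improvement.
\end{itemize}
So this profile is a Nash equilibrium too.
Finally, $\alpha\geq n-3$ gives $c^*\geq4n^2-16n+20>8\binom{n-2}2$.
\qed
\end{proof}

\subsection{Structure of cheap equilibria}\label{sec:structure}
In the first construction, the $p$ vertices $x_i$ are what keeps $e_j$ from dropping its edge to $b$.
The next lemma shows that such vertices are unavoidable.

\begin{lemma}\label{lem:weight}
Let $a,b,e,e'$ be distinct vertices in a Nash equilibrium.
Suppose that $e$ owns $ea$ and $eb$, that $e'$ is adjacent to $a$ and $b$, and that $2\leq\lambda(ae')<\lambda(e'b)\leq\lambda(eb)$.
For $x\notin\{a,b\}$, consider a shortest temporal path from $a$ to $x$ with all labels at least $2$.
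Define the \emph{weight} $\omega(x)$ to be $0$ if this path has length $1$, $\frac12$ if it has length $2$, and $1$ if it is longer or does not exist.
Then
\[
\alpha\leq\beta+2\sum_{x\notin\{a,b\}}\omega(x),
\]
where $\beta=1$ if $ab$ is an edge of label at least $2$, and $\beta=2$ otherwise.
\end{lemma}
\begin{proof}
Let $e$ drop $eb$ and give label $1$ to $ea$.
This saves $\alpha$.
In any temporal path from $e$, a first edge $eb$ can be replaced by $(e,a,e',b)$.
So no distance from $e$ grows by more than $2$.
The distance to $b$ grows by at most $\beta$, and those to the other neighbours of $e$ do not change.
Let $x\neq e$ be a non-neighbour of $e$ with $\omega(x)<1$.
The path defining $\omega(x)$ avoids $e$, so the new distance to $x$ is at most $2+2\omega(x)$, while the old one is at least $2$.
The total loss is thus at most $\beta+2\sum_x\omega(x)$, and it must be at least $\alpha$.
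\qed
\end{proof}

To apply the lemma we need to find $a$ and $b$.
For the rest of this subsection, consider a sequence of Nash equilibria with
\begin{equation}\label{eq:cheap}
n\to+\infty,\qquad r\leq n,\qquad X\leq n^2.
\end{equation}
Let $L=\lfloor\sqrt{\log n}\rfloor$.
A \emph{hub} is a vertex of degree greater than $L$.
There are at most $6n/L=o(n)$ hubs.
Two distinct non-hubs form a \emph{remote} pair if every path of length at most $L$ between them contains a hub.
Hub-free paths of length at most $L$ join a given vertex to at most $L^{L+1}=o(n)$ others.
Hence all but $o(n^2)$ pairs of vertices are remote.

\begin{lemma}\label{lem:time}
There is an integer $t\geq1$, depending on the equilibrium, such that all but $o(n)$ vertices are non-hubs having both
\begin{itemize}
\item a temporal path to a hub, of length at most $L$, with all labels at most $t$;
\item a temporal path from a hub, of length at most $L$, with all labels above $t$.
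\end{itemize}
\end{lemma}
\begin{proof}
Let $W$ be the set of non-hubs, and consider only temporal paths of length at most $L$.
For $u\in W$, let $\tau(u)$ be the least last label of such a path from $u$ to a hub, or $\infty$ if there is none.
Let $\sigma(u)$ be the greatest first label of such a path from a hub to $u$, or $0$ if there is none.

If $\{u,v\}$ is remote and $d(u,v)\leq L$, then $\tau(u)<\sigma(v)$.
At most $X/(L-1)=o(n^2)$ ordered pairs have distance above $L$.
So at most $\eta^2n^2$ pairs $(u,v)\in W^2$ satisfy $\tau(u)\geq\sigma(v)$, for some positive $\eta=o(1)$.
In particular, for large $n$, at most $2\eta^2n\leq\eta n$ vertices of $W$ have $\tau=\infty$.

Let $t$ be the least integer such that at most $\eta n$ vertices of $W$ have $\tau>t$.
Then $t\geq1$, and more than $\eta n$ vertices of $W$ have $\tau\geq t$.
Therefore at most $\eta n$ of them have $\sigma\leq t$.
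All but $2\eta n$ vertices of $W$ thus satisfy $\tau\leq t<\sigma$.
\qed
\end{proof}

The vertices described in Lemma~\ref{lem:time} are called \emph{normal}.
An edge or a temporal path is \emph{early} if its labels are at most $t$, and \emph{late} if they are above $t$.
We \emph{assign} up to two edges to each non-hub $v$, whenever the corresponding paths exist:
\begin{itemize}
\item the first edge of a shortest early path from $v$ to a hub;
\item the last edge of a shortest late path from a hub to $v$.
\end{itemize}
The other end of an assigned edge is a hub or has a strictly shorter path of the same kind.
So no edge is assigned twice.
Each normal vertex receives two edges, which leaves at most $r+o(n)$ edges unassigned.

A normal vertex is \emph{rich} if it is incident with an unassigned edge, and \emph{plain} otherwise.
Every edge from a plain vertex to a hub is assigned to that vertex.
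Hence a plain vertex has at most two hub neighbours.
If it has two, then these edges are its assigned edges, and one is early while the other is late.

We partition the plain vertices into \emph{classes}.
Those with the same two hub neighbours form one class, and each vertex with fewer than two hub neighbours forms a class on its own.
Let $C$ be a largest class, or the empty set if there is none.
Write $gn$ for its size, $\kappa n$ for the number of other plain vertices, and $\varphi n$ for the number of rich vertices.
Then
\begin{equation}\label{eq:rich}
\varphi+g+\kappa=1-o(1),\qquad \varphi n\leq2r+o(n).
\end{equation}
A remote pair from two different classes has at most one common neighbour, hence excess at least $1$.
There are $g\kappa n^2$ pairs between $C$ and the other classes.
Moreover, every plain vertex has at least $\kappa n$ plain vertices outside its class.
The total excess $X_0$ of pairs from different classes therefore satisfies
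\begin{equation}\label{eq:cross}
X_0/n^2\geq\kappa\cdot\max\left\{g,\frac{g+\kappa}2\right\}-o(1).
\end{equation}

\subsection{Matching lower bounds}
\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is $n_0$ such that, for all $n\geq n_0$ and all $\alpha>2$,
\[
\Delta(\alpha,n)\geq\tfrac14\min\{\alpha,n\}^2-\delta n^2.
\]
\end{theorem}
\begin{proof}
Let $\rho=\min\{\alpha,n\}/(2n)\leq\frac12$ and $\gamma=(c(\mathcal G)-c^*)/n^2$.
Suppose that a sequence of Nash equilibria with $n\to+\infty$ has $\gamma\leq\rho^2-\delta$.
As $\gamma\geq0$, we get $\alpha\geq2\sqrt\delta\,n$.
Moreover $(\alpha-2)r\leq\alpha n/4$ and $X\leq n^2/4$, so~\eqref{eq:cheap} holds.

We pass to a subsequence along which $\gamma,\rho,\varphi,g,\kappa$ and the other proportions defined below converge.
We denote the limits by the same letters, and derive the contradiction $\gamma\geq\rho^2$.
By~\eqref{eq:rich}, the term $(\alpha-2)r$ contributes at least $\rho\varphi$ to $\gamma$.
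Note that
\[
\rho\varphi+\frac{(1-\varphi)^2}4\geq\rho\varphi+\rho(1-\varphi)-\rho^2=\rho-\rho^2\geq\rho^2.
\]
So we are done whenever, in the limit,
\begin{equation}\label{eq:enough}
X/n^2\geq\frac{(1-\varphi)^2}4=\frac{(g+\kappa)^2}4.
\end{equation}

\noindent\textit{Step 1: finding $a$ and $b$.}
If $\kappa\geq g$, then~\eqref{eq:cross} implies~\eqref{eq:enough}.
We thus assume $g>\kappa$.
Then $C$ has linear size, and we call $a$ and $b$ its two hubs.

Suppose that all but $o(n)$ vertices of $C$ have an edge of label $1$ to $a$ or to $b$.
Split them into two groups accordingly.
A remote pair inside one group has excess at least $1$, since two edges of label $1$ do not form a temporal path.
These pairs contribute at least $g^2/4$ to $X/n^2$.
With~\eqref{eq:cross}, this again gives~\eqref{eq:enough}.

Up to exchanging $a$ and $b$, we may therefore assume that the set
\[
F=\{e\in C:2\leq\lambda(ae)\leq t<\lambda(eb)\}
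\]
has linear size.

\smallskip\noindent\textit{Step 2: most vertices of $F$ own both their hub edges.}
Suppose that $b$ owns $k$ edges to $F$, and let it replace them with $(a,1)$.
A dropped first edge $be$ can be replaced by $(b,a,e)$, so each distance from $b$ grows by at most $1$.
Hence $(k-1)\alpha\leq n$ and $k=O(1)$.

Suppose now that $a$ owns $k$ edges to $F$.
Let it replace them with edges of label $1$ to all other non-normal vertices, which include all other hubs.
The dropped edges are early, so all late paths survive.
Thus $a$ reaches every vertex in at most $L+1$ steps.
Hence $(k-o(n))\alpha\leq(L+1)n$ and $k=o(n)$.

So two vertices of $F$ own their edges to both $a$ and $b$.
Name them $e,e'$ with $\lambda(e'b)\leq\lambda(eb)$, and apply Lemma~\ref{lem:weight}.
The vertices of positive weight in $C$ form the set $P=\{x\in C:\lambda(ax)=1\}$.
Let $\pi n$ be the total weight of $P$, and let $\varphi'n$ be the number of rich vertices of positive weight.
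The lemma gives
\begin{equation}\label{eq:mass}
\pi+\varphi'+\kappa\geq\rho.
\end{equation}

\noindent\textit{Step 3: a remote pair $\{x,x'\}\subseteq P$ has excess at least $2\omega(x)\omega(x')$.}
The edges $bx$ and $bx'$ are late, say with $\lambda(bx)\geq\lambda(bx')$.
Then $d(x,x')\geq3$, which is enough if $\omega(x')=\frac12$.
For $\omega(x')=1$ we show that $d(x,x')\geq4$.

Suppose that $(x,u,v,x')$ is a temporal path.
We have $v\neq a$ because $\lambda(ax')=1$, and $u\neq a$ because $\omega(x')=1$.
The path contains a hub, so one of $u,v$ is $b$ and the other is a non-hub.
\begin{itemize}
\item Suppose $u=b$.
Then $bv$ and $vx'$ are late.
Since $bv$ is late, the late edge assigned to $v$ goes to a hub.
So do both edges assigned to $x'$.
Thus $vx'$ is unassigned, although $x'$ is plain.

\item Suppose $v=b$.
As $x\in C$, the edge $xu$ is assigned to $u$.
If it were late, then $ub$ would be late too, and the late edge assigned to $u$ would go to a hub.
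So $ux$ begins a shortest early path $(u,x,w,\dots)$ from $u$ to a hub, of length $\ell$ say.
The edge $xw$ is early and has label above $1$, so $w\notin\{a,b\}$.
Hence $xw$ is assigned to $w$, and it begins a shortest early path from $w$ to a hub, of length at most $\ell-2$.
Replace the first edge $wx$ of this path by $ux$.
Since $\lambda(ux)<\lambda(xw)$, we get an early temporal walk from $u$ to a hub of length at most $\ell-2$.
\end{itemize}
Both cases are contradictory, which proves the claim.

\smallskip\noindent\textit{Step 4: adding up.}
By Step~3, the pairs inside $P$ contribute at least $\pi^2$ to $X/n^2$.
Next, consider a remote pair made of a vertex of $P$ and a rich vertex of positive weight.
Neither has an edge of label at least $2$ to $a$.
So only $b$ can be the middle of a temporal path of length $2$ between them, and the pair has excess at least $1$.
Such pairs contribute at least $\varphi'\pi$.
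These two families are disjoint from each other and from the pairs counted in~\eqref{eq:cross}.
Therefore
\[
\gamma\geq\rho\varphi+\kappa(1-\varphi-\kappa)+\varphi'\pi+\pi^2.
\]
Let $\kappa_0=\max\{0,\rho-\pi-\varphi'\}$.
By~\eqref{eq:mass} and $\kappa<g$, we have $\kappa_0\leq\kappa<(1-\varphi)/2$.
Also $\kappa_0\leq\rho$ and $\varphi'\leq\varphi$.
Hence
\[
\rho\varphi+\kappa(1-\varphi-\kappa)\geq\rho\varphi+\kappa_0(1-\varphi-\kappa_0)\geq\rho\varphi'+\kappa_0(1-\varphi'-\kappa_0).
\]
If $\kappa_0>0$, then $1-\varphi'-\kappa_0=1-\rho+\pi\geq\rho+\pi$.
In all cases,
\[
\gamma\geq\pi^2+(\varphi'+\kappa_0)(\rho+\pi)\geq\pi^2+(\rho-\pi)(\rho+\pi)=\rho^2.
\]
\qed
\end{proof}

The error term of Theorem~\ref{thm:lower} dominates when $\alpha=o(n)$.
For $\alpha\leq n/5$, an exact count removes it.

\begin{theorem}\label{thm:exact}
There is $n_0$ such that $\Delta(\alpha,n)=p(p-1)$ for all $n\geq n_0$ and $2<\alpha\leq n/5$.
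\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound.
Suppose that a sequence of Nash equilibria with $n\to+\infty$ and $2<\alpha\leq n/5$ has $(\alpha-2)r+X<p(p-1)$.
Then $2\leq p<n/10$.
Since $\alpha-2>2(p-1)$, we get $r<p/2<n/20$ and $X<n^2/100$.
So Section~\ref{sec:structure} applies.
From~\eqref{eq:rich} we have $g+\kappa\geq0.9-o(1)$, and then~\eqref{eq:cross} gives $\kappa\leq\frac1{45}+o(1)$.
For large $n$, the class $C$ thus has at least $0.87n$ vertices.
Let $a$ and $b$ be its hubs.

\smallskip\noindent\textit{Step 1: many vertices have degree $2$.}
Let $M$ be the set of all common neighbours of $a$ and $b$, and $M_0$ the set of those of degree $2$.
Let $Y=V\setminus(M\cup\{a,b\})$ and $y=|Y|\leq0.13n$.
The number of edges that do not join $M$ to $\{a,b\}$ is $2n-4+r-2|M|=2y+r$.
Hence
\begin{equation}\label{eq:M0}
|M\setminus M_0|\leq4y+2r,\qquad |M_0|\geq n-2-5y-2r.
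\end{equation}
This gives $|M_0|\geq0.24n$.
A vertex of $Y$ and a vertex of $M_0$ are non-adjacent and have at most one common neighbour.
Each such pair has excess at least $1$, so $y|M_0|\leq X$ and $y\leq n/24$.
Using~\eqref{eq:M0} again, we get $|M_0|\geq0.69n>6p$.

\smallskip\noindent\textit{Step 2: applying Lemma~\ref{lem:weight}.}
Two vertices of $M_0$ with edges of label $1$ to the same hub form a pair of excess at least $1$.
As $X<n^2/100$, each of $a,b$ has at most $0.15n$ edges of label $1$ to $M_0$.
At most one vertex of $M_0$ has the same label on both its edges, since two such vertices cannot each reach the other.
Up to exchanging $a$ and $b$, the set $F=\{e\in M_0:2\leq\lambda(ae)<\lambda(eb)\}$ thus has at least four vertices.

Suppose that one of $a,b$ owns $k$ edges to $F$, and let it replace them with an edge of label $1$ to the other.
It loses at most $1$ on each of these $k$ vertices.
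It loses nothing elsewhere, since a path through one of them continues to the other hub.
Hence $(k-1)\alpha\leq k$, that is, $k\leq1$.
So two vertices of $F$ own both their edges, and Lemma~\ref{lem:weight} applies.

Let $P$ and $R$ consist of the vertices $x$ with $\lambda(ax)=1$ in $M_0$ and in $M\setminus M_0$, respectively.
Let $w$ be the total weight of $P$.
All vertices of positive weight lie in $P\cup R\cup Y$, so $\beta+2(w+|R|+y)\geq\alpha>2p$.
The number $2w$ is an integer.
If $\beta=2$, then every vertex of $P$ has weight $1$, and $w$ itself is an integer.
For either value of $\beta$,
\begin{equation}\label{eq:round}
w+|R|+y\geq p.
\end{equation}

\noindent\textit{Step 3: adding up.}
Let $x,x'\in P$ be distinct, with $\lambda(bx)\geq\lambda(bx')$.
Then $d(x,x')\geq3$.
Equality requires $(x,a,b,x')$ to be temporal, and then $\omega(x')=\frac12$.
So $\{x,x'\}$ has excess at least $2\omega(x)\omega(x')$, and the pairs inside $P$ have total excess at least $w^2-w$.
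Each pair between $P$ and $R$ has excess at least $1$ by Observation~\ref{obs:excess}.
Together with the pairs between $Y$ and $M_0$, we obtain
\[
X\geq w(w+|R|-1)+6py.
\]
Since $6py\leq X<p(p-1)$, we have $y<p-1$.
By~\eqref{eq:round} and~\eqref{eq:M0}, we have $w+|R|-1\geq p-1-y>0$ and $w\geq p-5y-2r$.
Hence
\[
X\geq(p-5y-2r)(p-1-y)+6py\geq p(p-1)-2r(p-1).
\]
As $\alpha-2>2(p-1)$, this gives $(\alpha-2)r+X\geq p(p-1)$, a contradiction.
\qed
\end{proof}

\begin{observation}
As $n\to+\infty$, uniformly in $\alpha$:
\begin{itemize}
\item if $0<\alpha\leq n-3$, then $PoS(\alpha,n)=1+\frac{\alpha^2}{8n(n+\alpha)}+o(1)$;
\item if $\alpha\geq n-3$, then $1+\frac{n}{8(n+\alpha)}-o(1)\leq PoS(\alpha,n)\leq1+\frac{n}{4(n+\alpha)}+o(1)$.
\end{itemize}
In particular, the constant $\frac{17}{16}$ in Theorem~\ref{thm:upper} is best possible.
Moreover, for $n$ large enough, $PoS(\alpha,n)=1$ if and only if $\alpha\leq4$.
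\end{observation}
\begin{proof}
For $\alpha\leq2$ we know that $PoS(\alpha,n)=1$.
For $\alpha>2$ we have $c^*=2n(n+\alpha)(1+O(1/n))$ and $p(p-1)\leq\alpha^2/4$.
Both items then follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}, and $PoS(n-3,n)\to\frac{17}{16}$.
For $2<\alpha\leq n/5$, Theorem~\ref{thm:exact} gives $\Delta=0$ exactly when $p=1$, that is, when $\alpha\leq4$.
For $\alpha>n/5$, Theorem~\ref{thm:lower} gives $\Delta>0$.
\qed
\end{proof}

\section{Exact price of anarchy for big $\alpha$}
The equilibrium $K_n$ shows that $PoA(\alpha,n)\geq f(\alpha,n)$ for $\alpha\geq2$ and $n\geq4$~\cite{BNSTY26}, where
\[
f(\alpha,n)=\frac{c(K_n)}{c^*}=\frac{(\alpha+2)\,n(n-1)}{4n(n-1)+4(\alpha-2)(n-2)}=\Theta(\min\{\alpha,n\}).
\]
An equilibrium is worse than $K_n$ exactly when its non-adjacent pairs are at average distance more than $\frac\alpha2+1$.
We must bound this average even when there are very few such pairs.
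The difficulty is that a shortest temporal path may run through many neighbours of its source, whose direct edges come too late to be used.

\begin{theorem}\label{thm:poa}
Let $n\geq4$ and $\alpha\geq2$.
\begin{itemize}
\item If $\alpha\geq18$, then $PoA(\alpha,n)=f(\alpha,n)$, and the worst Nash equilibria are exactly those whose graph is complete.
\item In all cases, $f(\alpha,n)\leq PoA(\alpha,n)<2f(\alpha,n)$, and every Nash equilibrium has total communication cost at most $(2\sqrt\alpha+\frac32)\,n(n-1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Consider a Nash equilibrium whose graph is not complete.
Let $N$ be the number of ordered pairs of distinct non-adjacent vertices, and $\bar d$ their average distance.
Splitting the price of each edge between its two ordered pairs gives
\begin{equation}\label{eq:clique}
c(\mathcal G)=c(K_n)+N\left(\bar d-\frac\alpha2-1\right).
\end{equation}

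For each of these $N$ pairs $(u,x)$, fix a shortest temporal path $Q_{ux}=(w_0,\dots,w_d)$ from $u$ to $x$, with labels $t_1<\dots<t_d$.
For $2\leq i\leq d$, this path puts a \emph{load} of $i-1$ on the ordered pair $(u,w_i)$.
If $u$ buys $(w_i,1)$, then its distance to $x$ drops by at least $i-1$.
So the total load on any ordered pair is at most $\alpha$.
In particular $d\leq\alpha+1$, and~\eqref{eq:clique} gives $c(\mathcal G)<2c(K_n)$.

A \emph{chord} of $Q_{ux}$ is an edge $uw_i$ with $2\leq i\leq d-1$.
Since $Q_{ux}$ is shortest, a chord satisfies $\lambda(uw_i)\geq t_{i+1}$.
It is owned by $w_i$, for otherwise $u$ would improve by giving it label $1$.
Call an edge \emph{useful} if it is the first edge of some path $Q_{vy}$ starting at its owner $v$.
There are at most $N$ useful edges.

We claim that at most one chord of $Q_{ux}$ is not useful.
Otherwise, let $uw_i$ and $uw_j$ be two such chords with $i<j$, and let $w_i$ drop $uw_i$.
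Its fixed paths to its non-neighbours survive, so only its distance to $u$ can change.
The path $(w_i,\dots,w_j,u)$ is temporal, because $t_j<t_{j+1}\leq\lambda(uw_j)$.
So $w_i$ loses at most $j-i\leq d-3<\alpha$, and the deviation is profitable.
This proves the claim.

Let $S$ be the set of ordered pairs $(u,w)$ of distinct vertices such that $uw$ is a non-edge or a useful edge owned by $w$.
Then $|S|\leq2N$.
A fixed path of length $d$ distributes a total load of $\binom d2$.
By the claim, at most $d-2$ of it falls outside $S$, so at least $\frac12(d-1)(d-2)+1$ falls on $S$.
The total load on $S$ is at most $2\alpha N$.
By convexity,
\[
(\bar d-1)(\bar d-2)+2\leq4\alpha.
\]
This gives $\bar d\leq2\sqrt\alpha+\frac32$, hence the bound on the communication cost.

The left-hand side increases for $\bar d\geq2$.
At $\bar d=\frac\alpha2+1$ it equals $4\alpha+\frac14(\alpha^2-18\alpha+8)$, which exceeds $4\alpha$ when $\alpha\geq18$.
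In that case $\bar d<\frac\alpha2+1$, and~\eqref{eq:clique} gives $c(\mathcal G)<c(K_n)$.
\qed
\end{proof}

Bui-Xuan et al.\ conjectured that the price of anarchy is at least an unbounded function of $n$.
By Theorem~\ref{thm:poa}, for $\alpha=\alpha(n)\geq2$ it tends to infinity exactly when $\alpha(n)$ does, and their complete graph is already a witness.
The theorem also shows that their condition $\alpha\geq\frac18n^2$ for a cubic communication cost is necessary up to a constant factor.

\section{Conclusion and perspectives}
The best and the worst equilibria of the dynamic network creation game can be far apart.
For $n\geq6$ the best one is always within a factor $\frac98$ of the optimum, whereas for $\alpha\geq18$ the worst one is the complete graph.
The price of stability is now known asymptotically for $\alpha\leq n-3$, and exactly for $\alpha\leq n/5$ and large $n$.

Three questions remain open.
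For $\alpha>n-3$, we have only shown that $\Delta(\alpha,n)/n^2$ lies between $\frac14-o(1)$ and $\frac12$.
So the largest price of stability lies asymptotically between $\frac{17}{16}$ and $\frac98$, and it may jump near $\alpha=n$.
We do not know whether the formula $\Delta=p(p-1)$ extends to $n/5<\alpha\leq n-3$ for large $n$.
Finally, the threshold $18$ comes from our counting argument, and for $2\leq\alpha<18$ we have determined the price of anarchy only within a factor of $2$.

\end{document}
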